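# Dual points, shocks and antishocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-line process of Ferrari and Martin, the dual points of one line are the clocks of the next. In equilibrium they are Poisson, so each line taken alone is a totally asymmetric simple exclusion process (TASEP) or a discrete Hammersley–Aldous–Diaconis (HAD) process. We ask what happens out of equilibrium. We find the hydrodynamic limit, from arbitrary initial profiles, for two TASEP lines on $\mathbb Z$ and for any number of HAD lines on an interval. It is given by a Hopf–Lax formula over interlacing arrays. For two TASEP lines both densities solve the Burgers equation, but the upper one need not be the entropy solution: a shock can create and sustain an *antishock* in the line above it. For a TASEP shock between densities $0<a<b<1$ we construct a two-line state which is stationary as seen from the shock. In this state the upper line has the law of the mirrored time-reversal of the lower one, and its dual points are again Poisson. The process seen from the shock converges to this state when the lower line starts from a product shock and the upper one from an independent Bernoulli measure of density in $(a,b)$.

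**MSC-class** 60K35 82C22 35L67 90B22

## 1. Introduction

On the Euler scale the density of the TASEP solves the Burgers equation, and among the weak solutions the particles select the entropy solution [16, 17]. When particles move to the left, a downward jump of the density (a *shock*) persists, while an upward jump (an *antishock*) opens at once into a fan. This paper shows that the multi-line process of Ferrari and Martin [8, 9] selects differently.

We recall their construction. A configuration in $\{0,1\}^{\mathbb Z}$ is moved by *marks* $(j,t)\in\mathbb Z\times(0,\infty)$. Each mark leaves a *dual point* with the same time coordinate.

- In the TASEP, a mark at $j$ moves a particle from $j$ to $j-1$ if this is possible. The dual point is at $j$ if $j$ was occupied, and at $j+1$ otherwise. (In [8] these positions are shifted by $-\frac12$.)
- In the HAD process, a mark at $j$ brings to $j$ the particle at the largest occupied site $i\le j$. The dual point is at $i$.

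In the *$n$-line process* $\alpha_t=(\alpha^1_t,\dots,\alpha^n_t)$, the marks of the bottom line $\alpha^n$ form a rate-1 Poisson process $\omega$, and the marks of line $k-1$ are the dual points of line $k$. The initial state is always independent of $\omega$.

Ferrari and Martin proved that the dual points of a line in equilibrium are Poisson, as Cator and Groeneboom [4] had shown in continuous space. They deduced that every product of Bernoulli measures, one for each line, is invariant. Under these measures the current of a line depends only on its own density. The Euler equations are therefore $n$ uncoupled conservation laws. Does each line follow the entropy solution of its own equation?

An extreme case shows that it need not. If the bottom TASEP line occupies exactly the negative sites, no dual point ever falls at $0$, and the next line is cut in two. A shock from density $b$ to density $a<b$ turns out to be a moving bottleneck of the same kind. If the line above it starts in equilibrium with density $c\in(a,b)$, that line develops the profile
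$$c\mid a\mid b\mid c,$$
and the antishock $a\mid b$ travels with the shock.

Antishocks have previously been produced by changing the rates near a fixed site [1, 18], where the maximal current through the defect is not explicit in general, or by conditioning on a low current [2]. Here the dynamics are translation invariant and unconditioned. The closest precedent we know is due to Popkov and Schütz [15]. In simulations of a different two-lane model they saw a sharp front which exchanges the two densities and fails the usual stability criteria. Fritz and Tóth [11] treated two conserved quantities rigorously beyond shocks, for a model with added stirring, and there the limits are entropy solutions. Stationary shocks of a single TASEP were constructed in [6, 7]. The relation between several lines and several disjoint paths, which we use for the HAD process, comes from Greene's theorem [13]; see [3] and, for stationary lines, [5].

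In Section 2 we define the limiting profiles and study them for two TASEP lines. Sections 3 and 4 prove the hydrodynamic limits for the HAD process and the TASEP. Section 5 describes the TASEP antishock microscopically. We do not treat three or more TASEP lines.

Our results are:

(i) an explicit hydrodynamic limit, valid at all times, for $n$ HAD lines on an interval and for two TASEP lines on $\mathbb Z$ (Theorems 2 and 5);

(ii) a Burke theorem for a TASEP shock with densities $0<a<b<1$, in which Poisson points reappear after two lines (Theorem 8);

(iii) convergence to the corresponding stationary antishock above a product shock, whenever the initial height difference of the two lines tends to $+\infty$ on both sides (Theorem 9).

## 2. Multi-line profiles

A *profile* is a nondecreasing 1-Lipschitz function; its derivative is a particle density. The equilibrium current to the left is $J(\rho)=\rho(1-\rho)$ for the TASEP and $J(\rho)=1-1/\rho$ for the HAD process. For $t>0$ put
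$$G_t(x)=\sup_{0<\rho\le1}\{\rho x+tJ(\rho)\}.$$
For the TASEP, $G_t(x)$ equals $0$, $(x+t)^2/4t$ or $x$ according as $x\le -t$, $|x|\le t$ or $x\ge t$. For the HAD process, $G_t(-r)$ equals $-r$ for $0\le r\le t$ and $t-2\sqrt{rt}$ for $r\ge t$. The entropy solution of $\partial_t\rho=\partial_xJ(\rho)$ is the derivative of the Hopf–Lax profile
$$S_tU(x)=\inf_y\{U(y)+G_t(x-y)\}.$$

### 2.1. Construction of the profiles

An array $z=(z^k_i)_{1\le i\le k\le n}$ is *interlacing* if $z^k_i\le z^{k-1}_i\le z^k_{i+1}$. With the convention $U^{n+1}=0$, let
$$S^{(n)}_t(U^1,\dots,U^n)(x)=\inf_z\Big\{\sum_{k=1}^n\sum_{i=1}^k(U^k-U^{k+1})(z^k_i)+\sum_{i=1}^nG_t(x-z^n_i)\Big\},\tag{1}$$
where $z$ ranges over interlacing arrays. Given initial profiles $U^1_0,\dots,U^n_0$, define $U^1_t,\dots,U^n_t$ by
$$U^k_t+\dots+U^n_t=S_t^{(n-k+1)}(U^k_0,\dots,U^n_0),\qquad 1\le k\le n.\tag{2}$$
In particular $U^n_t=S_tU^n_0$.

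### 2.2. The case $n=2$

In this subsection $J$ is the TASEP current. For fixed $t>0$ write
$$\phi_x(y)=U^2_0(y)+G_t(x-y),\qquad V^-(z,x)=\min_{y\le z}\phi_x(y),\qquad V^+(z,x)=\min_{y\ge z}\phi_x(y),$$
and let $V=\max(V^-,V^+)$. Since $\min(V^-,V^+)=U^2_t(x)$, formula (2) becomes
$$U^1_t(x)=\inf_z\{(U^1_0-U^2_0)(z)+V(z,x)\}.\tag{3}$$
We always have $V(z,x)\le\phi_x(z)$, and putting $\phi_x(z)$ in place of $V(z,x)$ would give $S_tU^1_0$.

The function $\phi_x$ is nonincreasing to the left of $x-t$ and nondecreasing to the right of $x+t$. Hence
$$V=V^+=U^2_0(z)\ \text{ if }x\le z-t,\qquad V=V^-=U^2_0(z)+x-z\ \text{ if }x\ge z+t.\tag{4}$$
So the infimum in (3) is attained in $[x-t,x+t]$. For $z$ in this interval, the minima $V^\pm$ are attained there too.

**Proposition 1.**

(i) *$U^1$ is Lipschitz in $(x,t)$ and $\partial_tU^1=J(\partial_xU^1)$ almost everywhere. Thus $\partial_xU^1$ is a weak solution of the Burgers equation.*

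(ii) *If $U^2_t$ is differentiable everywhere, then $U^1_t=S_tU^1_0$.*

(iii) *If it is not, then for each $t'>t$ there is a profile $U^1_0$ with $U^1_{t'}\ne S_{t'}U^1_0$.*

(iv) *Let $0\le a<c<b\le1$, $U^2_0(y)=\min(ay,by)$ and $U^1_0(y)=cy$. Then $\partial_xU^1_t$ takes the values $c,a,b,c$ from left to right, with jumps at $x/t=a+c-1$, $a+b-1$ and $b+c-1$.*

**Proof.** (i) Both $U^2$ and $U^1+U^2$ are minima of uniformly Lipschitz $C^1$ functions of $(x,t)$. Take a point where both are differentiable, and a minimizing array $y^-\le z\le y^+$. With $p^\pm=G_t'(x-y^\pm)$, the gradient of $U^1+U^2$ is $(p^-,J(p^-))+(p^+,J(p^+))$. One of $y^\pm$ minimizes $\phi_x$, so the gradient of $U^2$ is one of these two summands. The gradient of $U^1$ is the other.

(ii) Fix $z$. By (4) and continuity, $V^-=V^+$ at some $x_*\in[z-t,z+t]$. Then $\phi_{x_*}$ has minimizers $y^-\le z\le y^+$ in $[x_*-t,x_*+t]$. Differentiability gives $G_t'(x_*-y^-)=G_t'(x_*-y^+)$, so $y^-=y^+=z$. For $x\ge x_*$ the function $\phi_x-\phi_{x_*}$ is nonincreasing, by convexity of $G_t$. Hence $V^-(z,x)=\phi_x(z)$. Likewise $V^+(z,x)=\phi_x(z)$ for $x\le x_*$. Thus $V(z,x)=\phi_x(z)$ for all $x$.

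(iii) At a point $x$ of non-differentiability, $\phi_x$ has two minimizers $y^-<y^+$ in $[x-t,x+t]$. Let $z$ be their midpoint and $x'=z+(x-z)t'/t$. On $[y^-,y^+]$, the function $G_{t'}(x'-y)-G_t(x-y)$ is a strictly concave quadratic with its maximum at $z$. So at time $t'$ we have $V(z,x')<\phi_{x'}(z)$. For $U^1_0(y)=U^2_0(z)+(y-z)^+$ this gives $U^1_{t'}(x')<\phi_{x'}(z)=S_{t'}U^1_0(x')$.

(iv) For $y_1\le y_2$, the best $z\in[y_1,y_2]$ in (1) is the one nearest to $0$. The first sum in (1) then equals
$$\min\{by_1+ay_2,\ by_1+cy_2,\ cy_1+ay_2\}.$$
The minimum of $py+G_t(x-y)$ is $\ell_p=px+tJ(p)$. It is attained at $y=x-(2p-1)t$, which decreases in $p$, so the constraint $y_1\le y_2$ costs nothing. Hence $U^1_t+U^2_t$ is the sum of the two smallest of $\ell_a,\ell_b,\ell_c$. By concavity in $p$, the smallest is $\min(\ell_a,\ell_b)=U^2_t$. So $U^1_t$ is the median. Finally, $\ell_p$ and $\ell_q$ cross at $x/t=p+q-1$. ∎

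## 3. Discrete HAD

We run the $n$-line HAD process on the sites $1,\dots,N$. A mark at $j$ which finds no particle in $[1,j]$ brings one in from outside and has no dual point. This is what one sees on these sites when the process on $\mathbb Z$ starts with every site beyond $N$ occupied. The *heights* are
$$h^k_t(x)=-\sum_{x<j\le N}\alpha^k_t(j),\qquad 0\le x\le N.$$

**Theorem 2.** *Suppose that $N^{-1}h^k_0(\lfloor Nx\rfloor)\to U^k_0(x)$ in probability for all $k$ and $x\in[0,1]$, with deterministic profiles $U_0^k$. Then for all $k$, $x\in[0,1]$ and $t>0$,*
$$N^{-1}h^k_{Nt}(\lfloor Nx\rfloor)\to U^k_t(x)\quad\text{in probability},$$
*where $U^k_t$ is given by (1) and (2) with the entries of the arrays in $[x,1]$.*

**Proof.** A *chain* is a set of marks whose sites strictly decrease in time. Let $L_t(x;y_1,\dots,y_n)$ be the largest total size of $n$ disjoint chains of $\omega$, the $i$th lying in $(x,y_i]\times[0,t]$. Proposition 3 below expresses $h^1_t+\dots+h^n_t$ through $L_t$, and Proposition 4 gives the uniform limit of $L_t$. The initial heights also converge uniformly, since they are 1-Lipschitz. So the rescaled sum of the heights converges to (1). Apply this to the lines $k,\dots,n$ for each $k$, and subtract. ∎

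### 3.1. Lines and disjoint chains

**Proposition 3.** *With $h_0^{n+1}=0$, and $z$ ranging over interlacing integer arrays in $[x,N]$,*
$$\sum_{k=1}^nh^k_t(x)=\min_z\Big\{\sum_{k=1}^n\sum_{i=1}^k(h^k_0-h^{k+1}_0)(z^k_i)-L_t(x;z^n_1,\dots,z^n_n)\Big\}.\tag{5}$$

**Proof.** We use Greene's theorem [13] in the following form. Insert the letters of a word, in order, into the first row of an empty tableau. A letter $j$ entering a row displaces the largest entry $\le j$ into the next row, or is appended if there is no such entry. Then the total length of the first $n$ rows is the largest total length of $n$ disjoint strictly decreasing subsequences of the word. (To reduce to permutations, declare the later of two equal letters to be larger.)

The process on the sites $(x,N]$ is autonomous, so we discard the other sites. Add to line $k$ the *extra letters* $N+1,\dots,N+kN$. Form a word by listing the initial particles and extra letters of line $1$ in decreasing order, then those of line $2$, and so on, and finally the sites of the marks up to time $t$ in time order.

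The extra letters ensure that line $k+1$ is at least as long as line $k$, and that its $r$th largest letter is at least that of line $k$. So inserting the lines produces a tableau whose rows are lines $n,\dots,1$. Inserting a mark then performs exactly one step of the multi-line process on these rows. Hence $-\sum_kh^k_t(x)$ is Greene's maximum minus the number of extra letters.

Given an interlacing array, put $z^{i-1}_i=N$. Let the $i$th subsequence take the extra letters of line $i$, then the particles of line $k$ in $(z^k_i,z^{k-1}_i]$ for $k=i,\dots,n$, and then the $i$th chain of an optimal family for $L_t$. These subsequences are disjoint and use all the extra letters. The number of other letters they use is minus the expression in braces in (5). This proves "$\le$".

Conversely, take any $n$ disjoint strictly decreasing subsequences and drop their extra letters. For each one choose a nonincreasing function $\lambda$ from $(x,N]\cap\mathbb Z$ to $\{1,\dots,n,\infty\}$, with $\lambda(s)=k$ if the subsequence takes the letter $s$ from line $k$, and $\lambda(s)=\infty$ if it takes $s$ from the marks. Sort these functions pointwise as $\lambda_1\le\dots\le\lambda_n$, and set
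$$\lambda'_i=\max\Big\{i,\ \min_{j\ge i}(\lambda_j-j+i)\Big\}.$$
Each $\lambda'_i$ is nonincreasing, and is infinite exactly where $\lambda_i$ is. At each site the finite values increase strictly in $i$ and satisfy $i\le\lambda_i'\le n$.

At each site, every finite value of the $\lambda_i$ occurs among the $\lambda_i'$. Indeed, suppose $k\le n$ is not among the $\lambda_i'$. If $k<\lambda'_1$, then $\lambda_1\ge\lambda_1'>k$. Otherwise $\lambda'_i<k<\lambda'_{i+1}$ for some $i$. This gap forces $\lambda_{i+1}\ge\lambda'_{i+1}$, and forces the minimum defining $\lambda'_i$ to be attained at $j=i$, so that $\lambda_i\le\lambda'_i$. In both cases $k$ is not among the $\lambda_i$.

Let $z^k_i$ be the largest $s$ with $\lambda'_i(s)>k$, or $x$ if there is none. This array interlaces, and the intervals $(z^k_i,z^{k-1}_i]$ cover all the letters taken from line $k$. The sets $\{\lambda=\infty\}$ are the intervals $(x,z^n_i]$ in some order, so the number of marks taken is at most $L_t(x;z^n_1,\dots,z^n_n)$. This proves "$\ge$". ∎

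**Proposition 4.** *In probability, uniformly over $x\le y_1\le\dots\le y_n\le1$ for fixed $x$,*
$$N^{-1}L_{Nt}(\lfloor Nx\rfloor;\lfloor Ny_1\rfloor,\dots,\lfloor Ny_n\rfloor)\to-\sum_iG_t(x-y_i).$$

**Proof.** The longest chain in a rectangle with $Nr$ sites and duration $Nt$ has length $-NG_t(-r)+o(N)$ in probability. For $t<r$ this is [12, Theorem 9]. For $t\ge r$ it follows by monotonicity in $t$, because a chain uses each site at most once. The upper bound is now immediate.

For the lower bound, ignore the indices with $y_i=x$. For the others choose $x<x_i<y_i'\le y_i$, close to $x$ and $y_i$ respectively, with both sequences strictly increasing. The segments from $(y_i',0)$ to $(x_i,t)$ are disjoint. Cut them into pieces so short that the half-open rectangles having these pieces as diagonals are disjoint, and concatenate longest chains of the rescaled rectangles. By homogeneity of $G$, the total length is $-N\sum_iG_t(x_i-y'_i)+o(N)$.

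The convergence is uniform because $L_t$ is 1-Lipschitz in each $y_i$. ∎

## 4. TASEP

A *height function* of a configuration $\eta$ is a function $h:\mathbb Z\to\mathbb Z$ with $h(j+1)-h(j)=\eta(j)$. A mark at $j$ replaces $h(j)$ by
$$\min\{h(j-1)+1,\ h(j+1)\}.\tag{6}$$
We use the one-line hydrodynamic limit of Rost and Seppäläinen [16, 17]. It states that if $N^{-1}h_0(\lfloor Nx\rfloor)\to U(x)$ in probability for every $x$, with $U$ deterministic, and the marks are Poisson and independent of $h_0$, then $N^{-1}h_{Nt}(\lfloor Nx\rfloor)\to S_tU(x)$ in probability.

From now on there are two lines, with heights $h^1_t,h^2_t$, and we write
$$f_t=h^1_t-h^2_t.$$

**Theorem 5.** *Suppose that $N^{-1}h^k_0(\lfloor Nx\rfloor)\to U^k_0(x)$ in probability for $k=1,2$ and all $x\in\mathbb R$, with deterministic profiles $U^k_0$. Then for all $x$ and $t>0$,*
$$N^{-1}h^k_{Nt}(\lfloor Nx\rfloor)\to U^k_t(x)\quad\text{in probability},$$
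*where $U^2_t=S_tU^2_0$ and $U^1_t$ is given by (3).*

We first write the top line as an infimum of lines started from wedges (Proposition 6). We then find the limit for one wedge (Proposition 7), using the queue of [8, 9] and its mirror image.

### 4.1. The two-line TASEP

**Construction.** For each $t$ there are almost surely sites $q$, arbitrarily far in both directions, with no mark at $q-1$ or $q$ before time $t$. Neither height changes at such a site. These sites cut $\mathbb Z$ into finite *blocks*, each undergoing finitely many updates.

**Symmetry.** At the pair of sites $(j-1,j)$ the transitions are as follows. If the bottom line reads $01$, its particle jumps at rate 1, and the top particle jumps with it if it can. In addition, if the top line reads $01$, its particle jumps alone at rate 1 unless the bottom line reads $10$. These rules are unchanged if we reflect space and exchange particles with holes. So the map
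$$h^k(j)\mapsto h^k(-j)+j,\qquad k=1,2,\tag{7}$$
takes a two-line TASEP to a process with the law of a two-line TASEP.

Let $w^z_t$ be the top height obtained from the *wedge* $w^z_0(x)=h^2_0(z)+(x-z)^+$, keeping the same bottom line and marks.

**Proposition 6.**

(i) *The minimum of $f$ over each block is conserved. In particular $\inf_jf_t(j)$ does not depend on $t$.*

(ii) *If $f_0$ is bounded below, then $d_t(x)=h^2_t(x)+\inf_{j\le x}f_t(j)$ is a TASEP height function moved by the marks $\omega$.*

(iii) *$w^z_t\ge h^2_t$ for all $z$, and $h^1_t=\inf_z\{f_0(z)+w^z_t\}$.*

Part (ii) is the height form of the statement in [8, 9] that the departures from the queue perform a TASEP. The formula in (iii) is the envelope property used in [17].

**Proof.** Put $m(x)=\inf_{j\le x}f(j)$. The difference $m(x+1)-m(x)$ is $0$ or $-1$, and is $0$ when $\alpha^2(x)=0$. So $d$ is the height function of a configuration contained in $\alpha^2$. Consider one mark at $j$.

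If $\alpha^2(j)=0$, only $f(j+1)$ can change, and it is at least $f(j)$ before and after. So $d$ does not change. This agrees with (6), since $d$ has a hole at $j$.

If $\alpha^2(j)=1$, only $f(j)$ can change, and beforehand $f(j)\ge f(j+1)$. Let $e=\alpha^2(j-1)$. The new bottom height at $j$ is $h^2(j-1)+1=h^2(j+1)-e$, so the new value of $f(j)$ is $\min\{f(j-1),f(j+1)+e\}$. Thus $m$ changes only at $j$, where it becomes $\min\{m(j-1),m(j+1)+e\}$. Adding the new bottom height gives $\min\{d(j-1)+1,d(j+1)\}$, as in (6).

In both cases the altered value of $f$ is, before and after, at least the smaller of its two neighbours. This proves (i). It follows that $d_t(x)$ is affected only by the finitely many updates in the block containing $x$, which gives (ii).

Both statements in (iii) hold at time $0$. The first persists by (i). The second persists because (6) commutes with infima and with adding constants. ∎

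### 4.2. Wedges

**Proposition 7.** *Under the hypotheses of Theorem 5, for all $z,x$ and $t>0$,*
$$N^{-1}w^{\lfloor Nz\rfloor}_{Nt}(\lfloor Nx\rfloor)\to V(z,x)\quad\text{in probability}.$$

**Proof.** Take the wedge at $\lfloor Nz\rfloor$ as the top line, and put $F^\pm(x)=V^\pm(z,x)-U^2_t(x)$. We must show that $N^{-1}f_{Nt}(\lfloor Nx\rfloor)\to\max(F^-,F^+)(x)$.

Here $d_0(j)=h^2_0(j\vee\lfloor Nz\rfloor)$. Since $G_t$ is nondecreasing, $S_t$ takes the profile $U^2_0(\cdot\vee z)$ to $V^+(z,\cdot)$. Proposition 6(ii) and the one-line limit give the first of
$$N^{-1}\inf_{j\le Nx}f_{Nt}(j)\to F^+(x),\qquad N^{-1}\inf_{j\ge Nx}f_{Nt}(j)\to F^-(x).\tag{8}$$
The second follows from the first by the symmetry (7), which takes wedges to wedges, and the identity $G_t(-x)+x=G_t(x)$. This proves the lower bound.

For the upper bound, let $\Gamma=V^-(z,\cdot)-V^+(z,\cdot)$, so that $F^-$ and $F^+$ are the positive and negative parts of $\Gamma$. We claim that, for all but countably many $z$, $\Gamma$ is strictly increasing on $(z-t,z+t)$.

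Take $x<x'$ in this interval. Let $y^-\le z$ attain $V^-(z,x')$, and let $y^+\ge z$ attain $V^+(z,x)$. With $\delta(y)=G_t(x'-y)-G_t(x-y)$ we have
$$\Gamma(x')-\Gamma(x)\ge\delta(y^-)-\delta(y^+).$$
The function $\delta$ is nonincreasing, and strictly decreasing near $z$. So the right side is nonnegative, and vanishes only if $y^-=y^+=z$. If $\Gamma$ is constant on an open subinterval, it follows that $U^2_t(x)=U^2_0(z)+G_t(x-z)$ there. The derivative $(x-z+t)/2t$ then determines $z$. Such subintervals for different $z$ are therefore disjoint, which proves the claim.

Let $z$ be non-exceptional and $|x-z|<t$. Suppose $\Gamma(x)\le0$; the other case is symmetric. Then $F^+(x-\varepsilon)>F^+(x)$ for small $\varepsilon>0$. By (8), with probability tending to one, the infimum of $f_{Nt}$ over $j\le Nx$ is attained within distance $N\varepsilon$ of $Nx$. Since $f_{Nt}$ is 1-Lipschitz,
$$N^{-1}f_{Nt}(\lfloor Nx\rfloor)\le F^+(x)+\varepsilon+o(1).$$
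This is the upper bound for $|x-z|<t$. It extends to all $x$ by (4), because heights are nondecreasing and 1-Lipschitz.

Finally, (6) preserves the inequality $|w^{i}-w^{i+1}|\le1$, and $V$ is continuous in $z$. So the limit holds for the exceptional $z$ as well. ∎

**Proof of Theorem 5.** Only $k=1$ needs proof. Let $x_N=\lfloor Nx\rfloor$ and $\psi(i)=f_0(i)+w^i_{Nt}(x_N)$, so that $h^1_{Nt}(x_N)=\inf_i\psi(i)$. The function $\psi$ is 2-Lipschitz. By Proposition 7, $N^{-1}\psi(\lfloor Nz\rfloor)$ converges in probability to the expression in braces in (3), uniformly for $z\in[x-t,x+t]$.

Heights increase in time, so $\psi(i)\ge h^1_0(i)+(x_N-i)^+$. This lower bound is nondecreasing as $i$ moves away from $x_N$. By (4) it is sharp up to $o(N)$ at $i=\lfloor N(x\pm t)\rfloor$. So the remaining values of $i$ do not affect the limit. ∎

*Remark:* Both limits in (8) use the Poisson law of the bottom marks, so the argument cannot be iterated. We do not know whether (2) describes three or more TASEP lines.

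## 5. Burke's theorem at a shock

Fix $0<a<b<1$. Let $\nu$ be the product measure under which $(\alpha^1,\alpha^2)$ has densities $(a,b)$ at the sites $j<0$ and $(b,a)$ at the sites $j\ge0$. Under $\nu$, the function $f$ tends to $+\infty$ in both directions. Let $X$ and $Y$ be its leftmost and rightmost minimizers, and put
$$\hat\nu=\nu(\,\cdot\mid X=0).$$
Under $\hat\nu$ the bottom line has a shock and the top line has an antishock. To see a configuration or a set of points *from $X$* means to translate it by $-X$.

**Theorem 8.** *Start the two-line TASEP from $\hat\nu$, and fix $t>0$.*

(i) *Seen from $X_t$, the configuration $\alpha_t$ has law $\hat\nu$.*

(ii) *Seen from $X_t$, the dual points of the top line during $[0,t]$ form a rate-1 Poisson process, independent of the configuration in (i).*

(iii) *The process $\big(\alpha^2_{t-s}(Y_t-1-\cdot),\ \alpha^1_{t-s}(Y_t-1-\cdot)\big)_{0\le s\le t}$ has the same finite-dimensional distributions as $(\alpha^1_s,\alpha^2_s)_{0\le s\le t}$.*

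By (i), the bottom line is a stationary shock of the kind found in [6, 7]. By (iii), the top line is such a shock run backwards in time and reflected. The next result shows that this state need not be prepared.

**Theorem 9.** *Let $\alpha^2_0$ have the product law with density $b$ on $j<0$ and $a$ on $j\ge0$. Let $\alpha^1_0$ be any random configuration such that $f_0(j)\to+\infty$ almost surely as $|j|\to\infty$. Then the law of $\alpha_t$ seen from $X_t$ converges weakly to $\hat\nu$ as $t\to\infty$.*

The hypothesis holds, for example, when $\alpha^1_0$ is Bernoulli with density $c\in(a,b)$.

### 5.1. Invariance of $\hat\nu$

The proof uses time reversal, as in [4, 8]. It also weights the process by a local current, a device used for shock measures in [2].

**Proof of Theorem 8.** Let $\alpha^{(j)}$ be the result of a mark at $j$, and let $\kappa(\alpha,j)\in\{j,j+1,j+2\}$ be the site of the dual point it produces in the top line. Write $\omega^0$ for the set of these top dual points during $[0,t]$.

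*Reversal of one mark.* Suppose that in a single line a mark at $j$ takes $\eta$ to $\eta'$, with dual point $i$. Checking the cases $\eta(j)=0,1$ shows that a mark at $-i$ takes $\eta'(-1-\cdot)$ to $\eta(-1-\cdot)$, with dual point $-j$. Define
$$\alpha^*=\big(\alpha^2(-1-\cdot),\ \alpha^1(-1-\cdot)\big).$$
Applying the observation to both lines gives
$$\beta=\alpha^{(j)},\ i=\kappa(\alpha,j)\quad\Longleftrightarrow\quad\alpha^*=(\beta^*)^{(-i)},\ -j=\kappa(\beta^*,-i).\tag{9}$$
In particular $(\alpha,j)\mapsto(\beta,i)$ is a bijection. We write $j=j(\beta,i)$ for the second coordinate of its inverse.

*A weighted generator.* Let $\theta=\frac{a(1-b)}{b(1-a)}$, and let $\Delta(\alpha,j)$ be the change of $f(0)$ caused by a mark at $j$. A jump from $0$ to $-1$ multiplies the $\nu$-weight by $\theta$ in the top line and by $\theta^{-1}$ in the bottom line. Other jumps leave it unchanged. So the ratio of the weights of $\alpha^{(j)}$ and $\alpha$ is $\theta^{\Delta(\alpha,j)}$.

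For finitely supported $g\ge0$ and local $F$, put
$$\mathcal L_gF(\alpha)=\sum_j\big[\theta^{\Delta(\alpha,j)}e^{-g(\kappa(\alpha,j))}F(\alpha^{(j)})-F(\alpha)\big].$$
Take $K$ large, so that only the terms with $|j|\le K$ contribute, and change variables to $(\beta,i)$. This gives
$$\int\mathcal L_gF\,d\nu=\int F\,\Big[\sum_i(e^{-g(i)}-1)+\chi_{K+1}-\chi_{-K}\Big]\,d\nu,$$
where $\chi_r(\beta)=\#\{i:j(\beta,i)<r\le i\}$.

The variable $\chi_r$ depends only on the sites near $r$, so both boundary terms are independent of $F$. Under a homogeneous product measure, the mean of $\chi_r$ equals the mean of $i-j(\beta,i)$. By (9), this is the sum of the two hole densities, which is $2-a-b$ at both ends. The boundary terms therefore cancel:
$$\int\mathcal L_gF\,d\nu=\sum_i(e^{-g(i)}-1)\int F\,d\nu.\tag{10}$$

Local functions are a core for the generator of the two-line process [14, Theorem I.3.9], and $\mathcal L_g$ is a bounded perturbation of that generator. By (10) and the Feynman–Kac formula,
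$$\mathbb E_\nu\Big[\theta^{f_t(0)-f_0(0)}\,e^{-\sum_{(i,s)\in\omega^0}g(i)}F(\alpha_t)\Big]=e^{t\sum_i(e^{-g(i)}-1)}\int F\,d\nu.$$
The Markov property extends this to functions $g$ which are piecewise constant in time. So if we start from $\nu$ and weight by $\theta^{f_t(0)-f_0(0)}$, then $(\alpha_t,\omega^0)$ has law $\nu\times\text{Poisson}$.

*Removing the weight.* Let $\varphi(\alpha)=\theta^{\min f-f(0)}$ and $\Lambda=\varphi\nu$. On $\{X=x\}$ we have $\varphi=\theta^{f(x)-f(0)}$, which is the density with respect to $\nu$ of the translate of $\nu$ by $x$. So $\Lambda$ is a constant times the sum of all translates of $\hat\nu$. It is $\sigma$-finite, translation invariant and equivalent to $\nu$.

By Proposition 6(i), $\varphi(\alpha_0)=\theta^{f_t(0)-f_0(0)}\varphi(\alpha_t)$. Hence, if we start from $\Lambda$, the distribution of $(\alpha_t,\omega^0)$ is $\Lambda\times\text{Poisson}$.

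For a nonnegative functional $\Psi$ of $(\alpha_0,\omega)$ which is invariant under spatial translations,
$$\mathbb E_\Lambda[\Psi;X_0=0]=\sum_x\mathbb E_\Lambda[\Psi;X_0=-x,X_t=0]=\mathbb E_\Lambda[\Psi;X_t=0].\tag{11}$$
This proves (i) and (ii).

Equation (11) also holds with $Y_t$ in place of $X_t$. The map $\alpha\mapsto\alpha^*$ preserves $\nu$ and replaces $f$ by $f(-\cdot)$. So it preserves $\Lambda$ and takes $\{Y=0\}$ to $\{X=0\}$. By (9), $s\mapsto\alpha^*_{t-s}$ is the two-line process moved by the marks $\{(-i,t-s):(i,s)\in\omega^0\}$. This proves (iii). ∎

### 5.2. Convergence to $\hat\nu$

**Proposition 10.** *If $\Phi$ is bounded and $\Phi(\alpha^{(j)})=\Phi(\alpha)$ for all $j$, $\nu$-almost surely, then $\Phi$ is $\nu$-almost surely constant.*

**Proof.** The maps $\alpha\mapsto\alpha^{(j)}$ are nonsingular, so $\Phi$ is almost surely unchanged by any finite sequence of marks.

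Fix $K$, and perform transitions within the sites $[-K,K)$ until none is possible. In this interval the bottom line then occupies exactly $[-K,p)$ for some $p$, and the top line is packed to the left in each of $[-K,p)$ and $[p,K)$. Moreover $f(p)=\min_{[-K,K]}f$, and the transitions conserve this minimum, by the proof of Proposition 6. The final state is thus determined by the configuration outside $[-K,K)$ and a triple $T_K$, consisting of the two particle numbers in $[-K,K)$ and $f(-K)-\min_{[-K,K]}f$. So $\Phi$ is almost surely a function of these data.

Let $E$ be a cylinder event and $\varepsilon>0$. Choose $R$ so that $E$ depends only on $[-R,R)$ and $\nu(|X|>R)<\varepsilon$. For $K>R$, define $T_K'$ like $T_K$ but with the minimum taken over $[-R,R]$. Then $\nu(T'_K\ne T_K)<\varepsilon$.

The vector $T_K'$ is the sum of a bounded function of the configuration in $[-R,R)$ and the vector
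$$(A^1+B^1,\ A^2+B^2,\ A^2-A^1).$$
Here $A^k$ and $B^k$ are the independent binomial numbers of particles of line $k$ in $[-K,-R)$ and $[R,K)$. Every shift in $\mathbb Z^3$ is produced by shifting these four variables. A fixed shift changes their law by $o(1)$ in total variation as $K\to\infty$. So $T'_K$ is asymptotically independent of $E$, and the configuration outside $[-K,K)$ is independent of both.

It follows that $|\mathrm{Cov}_\nu(\Phi,\mathbf 1_E)|\le4\varepsilon\|\Phi\|_\infty$. Since $E$ and $\varepsilon$ are arbitrary, $\Phi$ is constant. ∎

**Proof of Theorem 9.** We first prove convergence from any initial law which is absolutely continuous with respect to $\nu$, using an argument of Foguel [10].

By Theorem 8, the process seen from $X_t$ defines a contraction semigroup $Q_t$ on $L^2(\hat\nu)$. Since $0\le I-Q_1^*Q_1\le I$, for bounded $F$ we have
$$\|(I-Q_1^*Q_1)Q_tF\|^2\le\|Q_tF\|^2-\|Q_{t+1}F\|^2\to0.$$
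So every weak limit point $\Phi$ of $Q_tF$ satisfies $\|Q_1\Phi\|=\|\Phi\|$. Regard $\Phi$ as a bounded translation-invariant function of $\alpha$. The equality of norms says that $\Phi(\alpha_1)=Q_1\Phi(\alpha_0)$ almost surely, starting from $\hat\nu$.

Add a mark at site $j$ at an independent uniform time in $[0,1]$. The new law of the marks is absolutely continuous with respect to the old, so $\Phi(\alpha_1)$ is almost surely unchanged. With positive conditional probability, the added mark comes after all other marks of $[0,1]$ within distance 2 of $j$. It then turns $\alpha_1$ into $\alpha_1^{(j)}$.

Thus $\Phi(\alpha^{(j)})=\Phi(\alpha)$ for all $j$, almost everywhere for $\hat\nu$, and hence for $\Lambda$ and $\nu$. By Proposition 10, $\Phi$ is constant, and it must equal $\int F\,d\hat\nu$. So $Q_tF\to\int F\,d\hat\nu$ weakly in $L^2(\hat\nu)$. Since $F$ is bounded, the convergence holds against every integrable density. An initial law absolutely continuous with respect to $\nu$ has such a density when seen from $X_0$, so convergence holds from that law.

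Now take the initial state of the theorem. Outside $[-R,R)$, replace the top line by independent Bernoulli variables, of density $a$ on the left and $b$ on the right. The resulting pair $\tilde\alpha_0$ has a law absolutely continuous with respect to $\nu$, since only finitely many top configurations in $[-R,R)$ are possible. Normalize its heights so that $\tilde f_0=f_0$ on $[-R,R]$, and run it with the same marks.

Fix $r\ge1$ and let $M=\min f_0+r$. We have $f_0(\pm R)\to\infty$, and beyond $\pm R$ the function $\tilde f_0$ is a random walk with positive outward drift. So $f_0\wedge M=\tilde f_0\wedge M$ with probability tending to one as $R\to\infty$.

By Proposition 6(iii),
$$f_t=\inf_z\{f_0(z)+w^z_t-h^2_t\},\qquad w^z_t-h^2_t\ge0,$$
and the same formula, with the same wedges, holds for $\tilde f_t$. On the event above, therefore, $f_t\wedge M=\tilde f_t\wedge M$ for all $t$. Both functions are 1-Lipschitz and have minimum $M-r$. So $X_t=\tilde X_t$, and $\alpha_t$ and $\tilde\alpha_t$ agree on $[X_t-r,X_t+r)$ for all $t$. Letting $t\to\infty$ and then $R\to\infty$ completes the proof. ∎
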